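# A Sample-Optimal Algorithm for Pattern Discovery in Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to find the causal states of a process from one time series. We give an algorithm which, with probability $1-\delta$, recovers the exact architecture of any finite $\epsilon$-machine from
$$O\left(\Big(\frac1{p\gamma}+H\Big)\log\frac{nk}{\delta}\right)$$
symbols. Here $n$ is the number of states, $k$ the alphabet size, $p$ the frequency of the rarest transition, $\gamma$ the rate at which the futures of distinct states separate, and $H\le n/p$ the largest mean hitting time. The algorithm is told none of $n,p,\gamma,H$, and needs neither synchronizing words nor aperiodicity. We prove a lower bound that matches up to a constant factor when $\delta\le1/n$, over a broad range of the parameters. Earlier guarantees were asymptotic, or depended on word probabilities that can be exponentially small in $n$. We also show that maximum likelihood, with any penalty on the numbers of states and transitions, can need a factor $n/\log n$ more data. The search our algorithm performs is exhaustive; the optimality is statistical.

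**Keywords:** pattern discovery, causal states, computational mechanics, unifilar hidden Markov models, sample complexity, minimax bounds

## 1 Introduction

Pattern discovery asks for the mechanism behind a stream of data when the form of that mechanism is not known beforehand. For discrete time series, computational mechanics makes the goal precise. Histories which make the same predictions are grouped into *causal states*, and these states, with their transitions, form the process's *$\epsilon$-machine* (Crutchfield and Young, 1989; Shalizi and Crutchfield, 2001). The statistical question is how long one must watch the process before this machine can be written down.

Shalizi, Shalizi and Crutchfield (2002) introduced the CSSR algorithm, and argued that it converges on the right architecture. They assume that there are finitely many states, that each is identified by some finite word, and that the algorithm looks back far enough to see those words. Their error bound is governed by the probability of the rarest word examined, which can be exponentially small even for simple machines. Weinberger and Feder (1994) prove strong consistency of a description-length estimator without synchronizing words, for aperiodic sources. Most recently, Wieczyński (2026b) obtained strong consistency for every finite $\epsilon$-machine, within a class whose bounds are given to the estimator. He lists three open problems: choosing the bounds from data, deriving convergence rates, and making the search practical.

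We solve the first two. One algorithm, whose only parameter is the error probability, works for every finite $\epsilon$-machine, and its sample size has a matching lower bound. Deciding where the rarest transition leads can already take about $1/(p\gamma)$ symbols. Apart from the time needed to reach every state, finding the whole architecture costs only a logarithmic factor more.

Section 2 defines the machines and the quantities in the bound. Section 3 gives the algorithm, an example and the running time. Section 4 proves the upper and lower bounds. Section 5 compares the results with earlier techniques, and Section 6 lists what remains open.

## 2 Computational Mechanics

Fix an alphabet $\mathcal A$ of $k\ge2$ symbols. An *architecture* $G$ is a finite set of states with a partial successor map $(q,a)\mapsto q\cdot a$. The pairs $(q,a)$ on which the map is defined are the *edges*. We write $n(G)$ and $m(G)$ for the numbers of states and edges, and $\mathrm{in}(q)$ and $\mathrm{out}(q)$ for the degrees of $q$. Architectures which differ only in the names of their states are identified.

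A *machine* gives each state $q$ a *morph* $\theta_q$, a distribution on $\mathcal A$ whose support is the set of symbols on edges leaving $q$. In state $q$ the machine emits $a\sim\theta_q$ and moves to $q\cdot a$. Let $P_q^L$ be the law of the first $L$ symbols emitted from $q$.

**Definition 1.** An *$\epsilon$-machine* is a strongly connected machine in which any two distinct states $s,s'$ have $P_s^L\ne P_{s'}^L$ for some $L$.

These are exactly the causal-state presentations of stationary ergodic processes with finitely many causal states (Travers and Crutchfield, 2011). As with CSSR, the object sought is this recurrent structure.

### 2.1 What Makes a Machine Hard to Learn

The Hellinger distance $h$ is defined by
$$h^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2=1-\sum_x\sqrt{P(x)Q(x)}.$$
Total variation distance is at most $\sqrt2\,h$. For states of the same machine or of different machines, put
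$$\rho(q,q')=\sup_{L\ge1}\frac{h(P_q^L,P_{q'}^L)}{\sqrt L}.$$
This obeys the triangle inequality. The supremum is attained, because $h\le1$.

Let $M$ be an $\epsilon$-machine with $n$ states and stationary distribution $\pi$. The *frequency* of an edge $e=(s,a)$ is $\pi(e)=\pi(s)\theta_s(a)$.

**Definition 2.** We associate three numbers with $M$.

- The *least frequency* $p(M)$ is $\min_e\pi(e)$.
- The *separation* $\gamma(M)$ is $\min_{s\ne s'}\rho^2(s,s')$, or $1$ if $n=1$.
- The *hitting time* $H(M)$ is the maximum over $s,s'$ of the mean time to go from $s$ to $s'$ in one or more steps.

Every $\epsilon$-machine has $0<\gamma(M)\le1$. If all pairs of states have length-$L$ futures at total variation distance at least $\Delta$, then $\gamma(M)\ge\Delta^2/(2L)$.

Always $p\le1/n$ and $n\le H\le n/p$. The lower bound on $H$ holds because the mean return time to $s$ is $1/\pi(s)$. For the upper bound, the mean gap between traversals of an edge is at most $1/p$. This bounds the mean time from its tail to its head, and we add along a path of at most $n$ edges.

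Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Reconstruction by Challenges

Like CSSR, our algorithm keeps a simple model unless a test rejects it. The test is different. A rival model is charged for the number of changes that produce it from the model under test, and the two are compared only at times when they disagree about the state. One wrong edge can then be detected without paying for the estimation of all the others.

### 3.1 The Algorithm

The input is a sequence $x_1,\dots,x_{2N}$ and a number $\delta\in(0,1/2]$. An architecture reads the data from a start state $q_0$ by the rule $q_{t+1}=q_t\cdot x_{t+1}$. The times $0\le t<N$ are the *first half*, and the times $N\le t<2N$ the *second half*.

**I. Fit.** A pair $(G,q_0)$ is *fitted* if every state has an outgoing edge, and reading the first half uses every edge and never calls for a missing one. Its estimated morph $\hat\theta_q$ is the empirical distribution of the symbols read at $q$ in the first half. A fitted pair which can also read the second half is a *candidate*. Let $\nu(q)$ be its number of visits to $q$ in the second half.

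**II. Challenge.** An *edit* of an architecture is one of the following:

1. deleting an edge;
2. adding an edge $(q,a)$ not already present, with any successor;
3. deleting an isolated state;
4. adding an isolated state;
5. merging two states which have no outgoing symbol in common, keeping all their edges.

A sequence of edits taking $G$ to $\tilde G$ carries each state of $G$ to a state of $\tilde G$, unless it is deleted on the way. Call this partial map $f$.

A *challenge* to a candidate $(G,q_0)$ consists of a sequence of $r\ge0$ edits and a state $\tilde q_0$, such that $(\tilde G,\tilde q_0)$ is also a candidate. Denote the latter's states and estimated morphs by $\tilde q_t$ and $\tilde\theta$. A time $t$ in the second half is *disputed* if $f(q_t)$ is undefined or differs from $\tilde q_t$. For distributions $u,v$ on $\mathcal A$, let
$$\psi(u,v;a)=\frac{\sqrt{v(a)}-\sqrt{u(a)}}{\sqrt{v(a)}+\sqrt{u(a)}},\qquad 0/0=0 .$$
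The *score* of the challenge is
$$S=\sum_{t\text{ disputed}}\left[\psi(\hat\theta_{q_t},\tilde\theta_{\tilde q_t};x_{t+1})-450\,\frac{\mathrm{out}(q_t)}{\nu(q_t)}\log\frac{n(G)k}{\delta}\right].\tag{1}$$
The candidate is *rejected* if some challenge has
$$S>200\,(r+1)\log\frac{(n(G)+r)k}{\delta}.\tag{2}$$

**III. Select.** Among the candidates not rejected, return one of least *weight*
$$W(G)=(m+n)!\cdot\frac{m!}{\prod_q\mathrm{in}(q)!}\cdot\frac{m!}{\prod_q\mathrm{out}(q)!},\qquad m=m(G),\ n=n(G),$$
together with its estimated morphs. If all are rejected, return anything.

The function $\psi$ is taken from the robust tests of Baraud and Birgé (2018). The second term in (1) allows for sampling error in the candidate's morphs. The multinomial coefficients in $W$ charge the splitting of a state by the number of ways to share out its edges. They resemble the priors on transition tables of Pfau, Bartlett and Wood (2010).

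### 3.2 Example: The Parity Process

Fix a nonempty subset of $\{1,\dots,b\}$. The process repeatedly emits a marker, then $b$ fair bits, then the parity of the bits in the subset, flipped with probability $1/4$. Its states record the position in the block and the parity so far, so $n\le2b+3$.

States at different positions emit the marker at different times. States at the same position predict different laws for the final bit, at squared Hellinger distance $1-\sqrt3/2>1/8$. Hence $\gamma\ge1/(8(b+2))$. Likewise $p\ge1/(8(b+2))$ and $H\le3(b+2)$.

Theorem 1 below shows that $O(b^2\log(b/\delta))$ symbols suffice. Order $b^2$ are necessary, since each block gives at most one bit of information about the subset. By contrast, if the subset contains position 1, any suffix that fixes the final parity has probability at most $2^{-b}$. The bound for CSSR then says nothing until $N$ is exponential in $b$.

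### 3.3 Time Complexity

A candidate has at most $N$ edges. Since $S\le N$, only challenges with $r\le N$ matter. The algorithm therefore terminates.

If a bound $n_{\max}\ge n$ is available, we may keep only candidates with at most $n_{\max}$ states and challenges with $r\le6n_{\max}k$. The proof of Theorem 1 is unchanged, and the cost is $N\,(n_{\max}k)^{O(n_{\max}k)}$ arithmetic operations. This is linear in the data size, and overestimating $n$ does not increase the sample bound.

The exponential dependence on $n_{\max}$ makes the algorithm impractical for large machines. Time polynomial in $n,1/p,1/\gamma$ should not be expected in general. On the example above it would solve the noisy parity problem, as in the reduction of Kearns et al. (1994).

## 4 Reliability and Rates of Convergence

We assume only that the data come from a finite $\epsilon$-machine, started in any state.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $M$ be an $\epsilon$-machine with $n$ states, least frequency $p$ and hitting time $H$. Let $0<\gamma\le\gamma(M)$ and $0<\delta\le1/2$. If*
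$$N\ge C_0\Big(\frac1{p\gamma}+H\Big)\log\frac{nk}{\delta},$$
*then with probability at least $1-\delta$ the algorithm returns the architecture of $M$, and every returned morph is within squared Hellinger distance $\gamma$ of the true one.*

For the converse, let $\mathcal M(n,p,\gamma,H)$ be the class of $\epsilon$-machines over five symbols with at most $n$ states, $p(M)\ge p$, $\gamma(M)\ge\gamma$ and $H(M)\le H$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose*
$$n\ge\frac1{c_0},\qquad p\le\frac1n,\qquad\gamma\le\frac{c_0}{\log n},\qquad n\le H\le\frac{c_0\,n}{p\log n},\qquad\delta\le c_0 .$$
*If an estimator finds the architecture of every member of $\mathcal M(n,p,\gamma,H)$, with probability at least $1-\delta$, from $N$ symbols of its stationary output, then*
$$N\ge c_0\Big(\frac{\log(n/\delta)}{p\gamma}+H\log\frac1\delta\Big).$$

In this range, then, the minimax sample size is
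$$\Theta\Big(\Big(\frac1{p\gamma}+H\Big)\log\frac n\delta\Big)$$
whenever $\delta\le1/n$ or $H\le1/(p\gamma)$. By Section 2.1, the conditions on $p$ and $H$ cover all feasible values, except for a logarithmic factor at the top of the range of $H$.

Sections 4.1–4.3 prove Theorem 1. There $G$ is the true architecture, $n$ and $m$ are its numbers of states and edges, $s_t$ is the true state, and
$$\lambda=\log(nk/\delta)\ge\log4 .$$

### 4.1 Convergence of the Counts and Morphs

**Proposition 3.** *Suppose $N\ge48H\lambda$ and $Np\ge700\lambda$. With probability at least $1-\delta/8$ the following hold.*

*(a) In each half, each state $s$ is visited between $N\pi(s)/2$ and $3N\pi(s)$ times.*

*(b) In each half, each edge $e$ is traversed between $N\pi(e)/4$ and $4N\pi(e)$ times.*

*(c) The morphs estimated by $(G,s_0)$ satisfy*
$$h^2(\theta_s,\hat\theta_s)\le\frac{50\lambda\,\mathrm{out}(s)}{N\pi(s)}\le\frac{50\lambda}{Np}.$$

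*Proof.* Fix a state $s$ and one half of the data. Let $X$ be the number of visits to $s$ in that half. Let $\mathsf P$ be the transition matrix of the states, and $g(z)\in[0,H]$ the mean time to reach $s$ from $z$, with $g(s)=0$. Then $\mathsf Pg=g-1+\mathbf 1_s/\pi(s)$.

For $\beta=\pm1/(2H)$, put $\phi=1+\beta g$. Since $\phi(s)=1$,
$$\mathsf P\phi\le\phi\,\exp\big(-\beta/\phi+\beta\mathbf 1_s/\pi(s)\big).$$
For either sign, $\max\phi/\min\phi\le2$. Iterating, from any starting state,
$$\mathbf E\exp\Big(\sum_t\frac\beta{\phi(s_t)}-\frac{\beta X}{\pi(s)}\Big)\le2 .$$
If $\beta>0$ then $\phi\le3/2$, and $X<N\pi(s)/2$ makes the exponent at least $N/(12H)$. If $\beta<0$ then $\phi\ge1/2$, and $X>3N\pi(s)$ makes it at least $N/(2H)$. So (a) fails for this state and half with probability at most $4e^{-4\lambda}$.

The symbols emitted on successive visits to $s$ are IID. We use the maximal form of Bernstein's inequality: with probability at least $1-2e^{-u}$, the first $J$ centered partial sums of Bernoulli$(\theta)$ variables are all at most $\sqrt{2J\theta u}+2u/3$ in size.

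For an edge $e=(s,a)$, take $J=\lfloor3N\pi(s)\rfloor$ and $u=4\lambda$. As $N\pi(e)\ge700\lambda$, the count of $e$ is then within $5\sqrt{N\pi(e)\lambda}$ of $X\theta_s(a)$, provided (a) holds. This gives (b). It also gives
$$|\hat\theta_s(a)-\theta_s(a)|\le10\sqrt{\theta_s(a)\lambda/(N\pi(s))}.$$
Now (c) follows from $h^2(\theta_s,\hat\theta_s)\le\frac12\sum_a(\hat\theta_s(a)-\theta_s(a))^2/\theta_s(a)$ and $\pi(s)\ge p\,\mathrm{out}(s)$.

The total failure probability is at most $(8n+4nk)e^{-4\lambda}\le\delta/8$. $\square$

Let $\mathcal E_1$ and $\mathcal E_2$ be the parts of this event that concern the first and second halves. On $\mathcal E_1$, the pair $(G,s_0)$ is a candidate.

### 4.2 Counting the Competing Architectures

A union bound over all architectures would cost a factor of about $m$ in the sample size. We avoid this by counting them according to the number of true edges they get wrong.

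A *labeling* of an architecture $G'$ is a partial map $f$ from its states to those of $G$. It *covers* the true edge $(s,a)$ if $G'$ has an edge $(q,a)$ with $f(q)=s$ and $f(q\cdot a)=s\cdot a$. Let $d$ be the number of true edges not covered.

For each covered edge, choose one such edge of $G'$ as its *representative*. Call the other edges of $G'$ *surplus*, and let $m_+$ be their number. Similarly, choose one preimage of each state in the image of $f$. Call the other states of $G'$ surplus, and let $n_+$ be their number.

**Proposition 4.** *Suppose $W(G')\le W(G)$.*

*(a) We have $m_++n_+\le4d$. If $d=0$, then $f$ is an isomorphism.*

*(b) Some sequence of at most $6d$ edits takes $G'$ to $G$ and induces $f$.*

*(c) For $d\ge1$, at most $(nk)^{C_1d}$ pairs $(G',q_0)$ with $W(G')\le W(G)$ have a labeling with exactly $d$ uncovered edges. Here $C_1$ is an absolute constant.*

*Proof.* (a) Write $\sigma=m+n$ and $\sigma'=m(G')+n(G')$. Each true state outside the image of $f$ has an uncovered outgoing edge, so there are at most $d$ such states. Hence
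$$\sigma'\ge\sigma-2d+m_++n_+.\tag{3}$$

Let $V$ be the product of the two multinomial coefficients in $W$. Isolated states do not affect $V$. Adding an edge from $q$ to $q'$ to an architecture with $j$ edges multiplies $V$ by
$$\frac{(j+1)^2}{(\mathrm{out}(q)+1)(\mathrm{in}(q')+1)}\in[1,(j+1)^2].$$
Let $G^\circ$ be $G'$ without its surplus edges, and $G^-$ be $G$ without its uncovered edges. Then $V(G')\ge V(G^\circ)$ and $V(G^-)\ge\sigma^{-2d}V(G)$. Moreover $V(G^\circ)=R\,V(G^-)$, where
$$R=\prod_s\frac{\mathrm{in}_{G^-}(s)!}{\prod_{f(q)=s}\mathrm{in}_{G^\circ}(q)!}\cdot\frac{\mathrm{out}_{G^-}(s)!}{\prod_{f(q)=s}\mathrm{out}_{G^\circ}(q)!}\ \ge1 .$$
The number $R$ counts the ways to choose the endpoints of the representatives, given the labels and the degrees in $G^\circ$.

The inequality $W(G')\le W(G)$ now yields
$$R\,\sigma'!\le\sigma^{2d}\,\sigma!\,.$$
This forces $\sigma'\le\sigma+2d$. With (3), it follows that
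$$m_++n_+\le4d,\qquad R\le\sigma^{4d}.$$
If $d=0$, nothing is surplus and nothing is missing, so $f$ is an isomorphism.

(b) Delete the surplus edges. The unlabeled states are now isolated; delete them. States with equal labels now have no outgoing symbol in common; merge them. This takes $m_++n_+$ edits. Then add at most $d$ missing states and the $d$ uncovered edges.

(c) The pair $(G',q_0)$ is determined by:

1. the uncovered edges, and the true states outside the image of $f$;
2. the label, if any, of each surplus state, and its two degrees in $G^\circ$;
3. the endpoints of the representatives;
4. the surplus edges and the start state.

Items 1, 2 and 4 are lists of $O(d)$ entries, each with $(\sigma k)^{O(1)}$ possible values. Items 1 and 2 determine all the degrees in $G^\circ$, and so leave $R\le\sigma^{4d}$ choices for item 3. Finally, $\sigma\le2nk$. $\square$

### 4.3 Analysis of Error Probabilities

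The algorithm can err by rejecting the truth, or by keeping a wrong candidate that weighs no more than the truth.

In both cases we condition on $s_0$ and the first half, and assume $\mathcal E_1$. The fitted pairs and their estimated morphs are then fixed. So that every fitted pair has a state at all times, we let it stay where it is when the data call for a missing edge. This convention never affects a candidate. Whether time $t$ is disputed is known before $x_{t+1}$ is emitted.

We use two inequalities proved in the appendix. The first is that, for any distributions $P,u,v$,
$$\mathbf E_{a\sim P}\,e^{\psi(u,v;a)/32}\le\exp\Big(\frac{3h^2(P,u)-h^2(P,v)/8}{32}\Big).\tag{4}$$
For the second, let $P,Q$ be laws on $\mathcal A^L$ specified by next-symbol distributions. Let $h_t$ be the Hellinger distance between those distributions after the first $t$ symbols. Then
$$h^2(P,Q)\le40\,\mathbf E_P\min\Big(1,\sum_{t<L}h_t^2\Big).\tag{5}$$

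**Proposition 5.** *The conditional probability that $\mathcal E_2$ holds and $(G,s_0)$ is rejected is at most $\delta/16$.*

*Proof.* Fix $r$ edits and a start state which produce a fitted pair. Let $\psi_t$ be the first term in the brackets of (1). Applying (4) at each disputed time gives
$$\mathbf E\exp\Big(\frac1{32}\sum_{t\text{ disputed}}\big[\psi_t-3h^2(\theta_{s_t},\hat\theta_{s_t})\big]\Big)\le1 .$$
On $\mathcal E_2$, Proposition 3 gives $3h^2(\theta_s,\hat\theta_s)\le450\lambda\,\mathrm{out}(s)/\nu(s)$, so the sum is at least $S$. By Markov's inequality, $\mathcal E_2$ and (2) hold together with probability at most $(\delta/((n+r)k))^{6(r+1)}$.

An architecture with $j$ states admits at most $(k+1)(j^2+j)+1\le((j+1)k)^2$ edits. So there are at most $((n+r)k)^{2r+1}$ choices of $r$ edits and a start state. Summing over them and over $r\ge0$ gives at most $\delta\sum_r2^{-4r-5}\le\delta/16$. $\square$

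Now fix a fitted pair $(G',q_0)$, with estimated morphs $\hat\theta'_q$. It is a machine, so $\rho$ is defined on its states. Put $\tau=\gamma/320$, and label $G'$ by setting
$$f(q)=s\quad\text{if}\quad\rho^2(q,s)<\gamma/4\ \text{ and }\ h^2(\hat\theta'_q,\theta_s)\le\tau.\tag{6}$$
By the triangle inequality, at most one $s$ qualifies. If none does, $q$ is unlabeled.

In the second half, $z_t=(s_t,q_t)$ is a Markov chain. Let $\mathcal D$ be the set of pairs $(s,q)$ for which $f(q)=s$ fails. Define
$$\ell(s,q)=h^2(\theta_s,\hat\theta'_q)\,\mathbf 1_{\mathcal D}(s,q),\qquad D=\sum_{t=N}^{2N-1}\mathbf 1_{\mathcal D}(z_t),\qquad\Lambda=\sum_{t=N}^{2N-1}\ell(z_t).$$
Being in the wrong state need not spoil the very next prediction. The following result shows that it spoils predictions on average, however slowly the chain $z_t$ mixes. The argument is a discrete form of Khas'minskii's (1959) lemma.

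**Proposition 6.** $\mathbf E\exp(\tau D/4-\Lambda)\le2$.

*Proof.* We first show that each $z=(s,q)\in\mathcal D$ has an $L\ge1$ such that, for the chain started at $z$,
$$\mathbf E_z\min\Big(1,\sum_{t<L}\ell(z_t)\Big)\ge\tau L.\tag{7}$$
If $h^2(\hat\theta'_q,\theta_s)>\tau$, take $L=1$. Otherwise $\rho^2(q,s)\ge\gamma/4$, so some $L$ has $h^2(P_s^L,P_q^L)\ge\gamma L/4$. By (5),
$$\mathbf E_z\min\Big(1,\sum_{t<L}h^2(\theta_{s_t},\hat\theta'_{q_t})\Big)\ge2\tau L.$$
By (6), the times outside $\mathcal D$ contribute at most $\tau L$ to the sum. This proves (7).

Now kill the chain at $z$ with probability $1-e^{-\ell(z)}$. That is, consider the substochastic operator
$$\mathsf K\phi(z)=e^{-\ell(z)}\,\mathbf E_z\phi(z_1).$$
Since $1-e^{-y}\ge\min(1,y)/2$, inequality (7) gives $\mathsf K^L1(z)\le1-\tau L/2$.

Let $u_T=\sum_{t<T}\mathsf K^t\mathbf 1_{\mathcal D}$, the expected number of visits to $\mathcal D$ before time $T$ and before killing. We may assume that $\mathcal D$ is nonempty. By the Markov property at the first visit, the maximum $u^*$ of $u_T$ is attained at some $z\in\mathcal D$. With the $L$ belonging to that $z$,
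$$u^*\le L+\mathsf K^Lu_T(z)\le L+(1-\tau L/2)u^*.$$
So $u^*\le2/\tau$. Letting $T\to\infty$, we obtain a function $0\le u\le2/\tau$ with $u=\mathbf 1_{\mathcal D}+\mathsf Ku$.

The function $\phi=1+\tau u/2$ lies in $[1,2]$, and
$$\mathsf K\phi\le\phi-\frac\tau2\mathbf 1_{\mathcal D}\le\phi\,e^{-\tau\mathbf 1_{\mathcal D}/4}.$$
Hence $\phi(z_t)\exp\sum_{N\le j<t}\big(\tau\mathbf 1_{\mathcal D}(z_j)/4-\ell(z_j)\big)$ is a supermartingale, and the claim follows. $\square$

**Proposition 7.** *Let $C_0$ be large enough. Outside an event of conditional probability at most $\delta/8$, the following is true when $\mathcal E_2$ holds. Every candidate $(G',q_0)$ with $W(G')\le W(G)$, whose labeling (6) has $d\ge1$, is rejected.*

*Proof.* We challenge it with the edits of Proposition 4(b) and the start state $s_0$. The challenger is the true candidate $(G,s_0)$, and the disputed times are those with $z_t\in\mathcal D$. Let
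$$\Psi=\sum_{t\text{ disputed}}\psi(\hat\theta'_{q_t},\hat\theta_{s_t};x_{t+1}),\qquad\kappa=Np/4 .$$
On $\mathcal E_2$, every true edge is traversed at least $\kappa$ times in the second half.

*The challenger's gain.* Exchanging $u$ and $v$ changes the sign of $\psi$. So (4) and Proposition 3(c) give, for each fitted pair,
$$\mathbf E\exp\Big(\frac1{32}\Big[-\Psi+\frac\Lambda8-\frac{150\lambda D}{Np}\Big]\Big)\le1 .$$
Combine this with Proposition 6 and Markov's inequality. For any $w>0$, with probability at least $1-3e^{-w}$,
$$\Psi\ge\Big(\frac\tau{32}-\frac{150\lambda}{Np}\Big)D-33w.\tag{8}$$
Take $w=(C_1+4)d\lambda$. The labeling, and so $d$, is fixed by the conditioning. By Proposition 4(c), inequality (8) holds for all the pairs in question, except with probability at most $3\sum_{d\ge1}(\delta/(nk))^{4d}\le\delta/8$. The rest of the proof is deterministic.

*The number of disputed times.* Suppose an uncovered edge is traversed at time $t<2N-1$. Then $t$ or $t+1$ is disputed, since otherwise $(q_t,x_{t+1})$ would cover it. Each disputed time accounts for at most two such traversals, so
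$$D\ge(d\kappa-1)/2\ge d\kappa/4.\tag{9}$$

*The allowance for sampling error.* Let $D(q)\le\nu(q)$ be the number of disputed visits to $q$. With $0/0=0$,
$$\sum_{t\text{ disputed}}\frac{\mathrm{out}(q_t)}{\nu(q_t)}=\sum_{\text{edges }(q,a)\text{ of }G'}\frac{D(q)}{\nu(q)}.\tag{10}$$
Call an edge of $G'$ *heavy* if it is traversed at least $\kappa/2$ times in the second half, and *light* otherwise. At most $2\nu(q)/\kappa$ heavy edges leave $q$. So heavy edges contribute at most $2D/\kappa$ to (10).

Each light edge contributes at most 1. At most $m_+$ light edges are surplus. At most $m_+$ more represent a true edge $(s,a)$ for which some surplus edge $(q,a)$ has $f(q)=s$.

Any other light edge represents some $(s,a)$, and is the only edge with symbol $a$ leaving $f^{-1}(s)$. It is therefore used at every undisputed traversal of $(s,a)$. So more than $\kappa/2$ traversals of $(s,a)$ are disputed, and there are at most $2D/\kappa$ light edges of this kind.

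By Proposition 4(a) and (9), the sum (10) is at most $4D/\kappa+8d\le36D/\kappa$.

*Conclusion.* We have $r\le6d$, $n(G')\le n+4d$ and $d\le nk$. Hence $n(G')+r\le11nk$, and the logarithms in (1) and (2) are at most $4\lambda$. The threshold in (2) is thus at most $Cd\lambda$.

By (8), (9) and the bound on (10), the score exceeds the threshold by at least
$$D\Big(\frac\tau{32}-\frac{C\lambda}\kappa\Big).$$
Since $D>0$ and $\kappa\ge C_0\lambda/(4\gamma)$, this is positive when $C_0$ is large. $\square$

*Proof of Theorem 1.* Take $C_0$ large enough for Propositions 3 and 7. Outside an event of probability $\delta/8+\delta/16+\delta/8<\delta$, the conclusions of Propositions 3, 5 and 7 all apply.

The true candidate is not rejected, so the returned candidate weighs at most $W(G)$. By Proposition 7, its labeling has $d=0$. By Proposition 4(a), the labeling is an isomorphism. By (6), each morph is within squared distance $\tau\le\gamma$ of the truth. $\square$

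### 4.4 Lower Bounds

We use the standard consequence of data processing that, for any event $F$,
$$\mathrm{KL}(P\|Q)\ge P(F)\log\frac1{Q(F)}-\log2.\tag{11}$$

**Echo machines.** Let $J=2^j$ and $\eta=\sqrt{2\gamma}\le1/4$. There are two coins, and coin $i\in\{0,1\}$ shows 1 with probability $1/2+i\eta$. Each word $v\in\{0,1\}^j$ is assigned a coin and a number $\alpha_v\in(0,1/2]$.

The machine runs in cycles. It emits $\mathsf R$, and then $j$ fair bits, forming a word $v$. With probability $1-\alpha_v$ it next emits $\mathsf E$ and repeats $v$. Otherwise it emits $\mathsf C$ and one toss of the coin assigned to $v$.

The states are the root, which emits $\mathsf R$; the $2J-1$ possible prefixes of $v$; the $2J-2$ nonempty suffixes that may remain to be repeated; and the two coins. This makes $4J$ states.

To bound the separation, consider the word emitted up to and including the next $\mathsf R$. It has at most $2j+2$ symbols. From a prefix state, with probability at least $1/2$ it contains an echo which no other state could produce. From the root or a suffix state, it is a fixed word with probability at most $3/4$ from any other state. So every pair other than the two coins has $h^2\ge1-\sqrt{3/4}>1/8$ at length $2j+2$. The coins have $h^2\ge\eta^2/2=\gamma$ at length 1. The separation is therefore at least $\gamma$, provided $\gamma\le1/(16(j+1))$.

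The mean cycle length $\mu$ lies in $[j+3,2j+2]$. Suppose each coin is assigned to some word with $\alpha_v=1/2$. Then each state occurs in a given cycle with probability at least $1/(2J)$, so
$$H(M)\le(2J+1)(2j+2).$$
The edge which emits $\mathsf C$ after $v$ has frequency $\alpha_v/(J\mu)$. Every other edge has frequency at least $1/(8J\mu)$.

*Proof of Theorem 2.* It suffices to prove the two terms separately.

*First term.* Choose $\sqrt n/2<J\le\sqrt n$. Give two fixed words $\alpha_v=1/2$, and assign one to each coin. Give the other $J-2$ words $\alpha_v=pJ(2j+2)$, which is at most $1/2$ for large $n$. Their $\mathsf C$-edges have frequency in $[p,2p]$.

In $M_0$, all these $J-2$ words use coin 0. In $M_v$, the word $v$ is switched to coin 1. For small $c_0$, the bounds above put all these machines in $\mathcal M(n,p,\gamma,H)$. Their architectures are distinct, since an isomorphism fixes the root, hence every prefix state, and hence both coins.

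For some $v$, the estimator returns the architecture of $M_v$ with probability at most $\delta/(J-2)$ under $M_0$. It does so with probability at least $1-\delta$ under $M_v$.

The stationary distribution of $M_v$ is at most twice that of $M_0$ at every state. Given the initial state, the next-symbol laws differ only just after the $\mathsf C$-edge of $v$, and there the divergence is at most $4\eta^2=8\gamma$. By the chain rule and (11),
$$(1-\delta)\log\frac{J-2}\delta-\log2\le\log2+16Np\gamma .$$
This gives $N\ge c\log(n/\delta)/(p\gamma)$.

*Second term.* If $H<16/p$, the first term already implies it. Otherwise put
$$I=\lfloor Hp/8\rfloor\ge2,\qquad j=\lceil\log_2n\rceil+1,\qquad\alpha=pIj.$$
For small $c_0$ we have $Ij\le n/4$, and so $\alpha\le1/4$.

Give sites $1,\dots,I$ distinct binary addresses of length $j-1$. At site $i$ the machine spells out the address. It then emits $-$, $\circ$ or $+$, with probabilities $\alpha$, $1-2\alpha$ and $\alpha$, and moves to site $i-1$, $i$ or $i+1$ respectively. A move off either end leaves the site unchanged.

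There are $Ij$ states, and the stationary distribution is uniform, so the least frequency is $p$. The walk on sites has mean hitting times at most $I^2/(2\alpha)$. So $H(M)\le2j+I/(2p)\le H$.

States at different positions within a block emit their first nonbinary symbol at different times. For states at the same position in different sites, each emits $\circ$ followed by its own address with probability at least $1/2$, and the other cannot do so. The separation is thus at least $1/(8j)\ge\gamma$.

Form a second machine by giving site $I$ an unused address. Both machines are in the class, and their architectures differ. Their outputs can be coupled to agree as long as the walk avoids site $I$.

Choose $\omega$ so that $(I-\frac12)\omega$ is a right angle, and let $\phi(i)=\cos((i-\frac12)\omega)$. This is an eigenfunction of the walk killed at $I$, with eigenvalue $1-2\alpha(1-\cos\omega)\ge1-\alpha\omega^2$. It lies in $[0,1]$, and its mean over the sites is at least $1/3$. In $N$ symbols the walk makes at most $N/j+1$ steps. It therefore avoids $I$ with probability at least
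$$\tfrac13(1-\alpha\omega^2)^{N/j+1}\ge\tfrac16e^{-21pN/I}.$$
The two error probabilities sum to at least this quantity, which is thus at most $2\delta$. Hence $N\ge cH\log(1/\delta)$. $\square$

Theorem 2 concerns the worst member of a class. Small separation is in fact an obstacle for every individual machine.

**Proposition 8.** *For every $\epsilon$-machine $M$ with at least two states, there is an $\epsilon$-machine with fewer states such that, from suitable start states, the laws of their first $N$ symbols are within total variation distance $1/2$ whenever $N\le\gamma(M)^{-1/3}/2$.*

*Proof.* Take $s,s'$ with $\rho^2(s,s')=\gamma(M)$, and start at $s'$. Redirect every edge entering $s$ to $s'$. The part reachable from $s'$ is strongly connected and omits $s$. Identifying states with equal futures turns it into an $\epsilon$-machine.

Consider the process which uses the redirected edges for the first $t$ transitions, and the original edges afterwards. Changing $t$ to $t+1$ at most replaces a continuation from $s$ by one from $s'$. This changes the law by at most $\sqrt{2N\gamma(M)}$ in total variation. Summing over $t<N$ gives at most $1/2$. $\square$

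### 4.5 Choice of the Confidence Parameter

Take $\delta=e^{-a_N}$, where $a_N\to\infty$ and $a_N=o(N)$. By Theorem 1, for every finite $\epsilon$-machine, the error probability is at most $e^{-a_N}$ for all large $N$. Choosing $\gamma$ of order $a_N/N$ in the theorem shows that the morphs have squared error $O(a_N/N)$. With $a_N=2\log N$, the Borel–Cantelli lemma shows that only finitely many architectures returned are wrong, almost surely.

If bounds on $n,p,\gamma,H$ are known, one can take $a_N$ proportional to $N/(1/(p\gamma)+H)$. The error is then exponentially small, and Theorem 2 shows that, in its range, the exponent has the best possible order.

Without prior bounds, an exponential rate of the kind asserted for CSSR is impossible for any consistent estimator. The argument is familiar from Markov order estimation (Finesso, Liu and Narayan, 1996). Consider the binary chain which repeats its last symbol with probability $1/2+\eta$. The divergence of its first $N$ symbols from fair coin tosses is at most $4\eta^2N$. On this chain, a consistent estimator returns two states with probability tending to one. By (11), it does so on the fair coin with probability at least $e^{-(4\eta^2+o(1))N}$, and $\eta$ is arbitrary.

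## 5 Comparison with Earlier Techniques

### 5.1 Suffix and Block Methods

CSSR (Shalizi, Shalizi and Crutchfield, 2002; Shalizi and Shalizi, 2004) represents states by suffixes, and needs synchronizing words. The method of Chattopadhyay and Lipson (2013) uses approximately synchronizing words. Wieczyński (2026a,b) shows which block distributions determine an $\epsilon$-machine and how stably they do so. From this he derives consistency of a minimum-distance estimator on prescribed classes.

These methods work from the frequencies of individual words. Ours lets each candidate track its own state, so word probabilities do not enter the bound. For instance, two coins of biases $1/2\pm\eta$, with $\eta\le1/4$, tossed alternately, form a periodic machine with no synchronizing word. Theorem 1 recovers it from $O(\eta^{-2}\log(1/\delta))$ symbols. The suffix methods are much faster in practice, and we do not improve on their running times.

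### 5.2 Penalized Likelihood

Inference of such machines in the limit goes back to Rudich (1985). Weinberger and Feder (1994) prove strong consistency for the structure, and Dębowski (2021) for the number of states. Choosing the smallest model that passes a test is also an old idea (Merhav, Gutman and Ziv, 1989).

One might hope to obtain Theorem 1 from a sharper analysis of the usual criteria. For a large family of them, including AIC and BIC, this is impossible. Consider an estimator which maximizes
$$\log\mathcal L(G)-\mathrm{pen}(N,n(G),m(G)),$$
where $\mathcal L(G)$ is the likelihood of $N$ symbols, maximized over morphs and start states.

**Proposition 9.** *Let $n$ be a large power of 2, and let $\gamma\le c/\log n$. There are two $\epsilon$-machines with at most $n$ states, separation at least $\gamma$, and $1/p$ and $H$ at most $Cn\log n$, with the following property. For every penalty and every $N$ with*
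$$Cn\log^2n\le N\le c\,n^2\log n/\gamma,$$
*the estimator errs on one of them with probability at least $0.9$.*

For fixed $\delta$, Theorem 1 needs only $O(n\log^2n/\gamma)$ symbols on these machines.

*Proof.* Use echo machines with $J=n/4$ and all $\alpha_v=1/2$, started at the root. In $M_A$ every word uses coin 0, and coin 1 is absent. In $M_B$ exactly one word uses coin 1. The bounds of Section 4.4 apply to both.

Every architecture of this family with two coins has one more state and two more edges than that of $M_A$. Let $\Delta$ be the resulting increase in the penalty. These architectures can read the data only from the root, and their likelihoods differ only in the factors for the coin tosses.

Put $\kappa=N/(2J\mu)$. By Proposition 3, with probability at least $0.99$, the number $N_v$ of tosses following each word $v$ lies in $[\kappa/5,4\kappa]$. Condition on everything except the outcomes of the tosses, and assume these bounds. Let $S_v$ be the excess of ones over zeros among the tosses following $v$. Fitting a bias to $T$ tosses with excess $S$ gains at most $S^2/T$ in log-likelihood over the fair coin.

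Under $M_A$, the second and fourth moments give $\mathbf E|S_v|\ge\sqrt{N_v/3}$. By Chebyshev's inequality, $\sum_v|S_v|\ge J\sqrt\kappa/4$ with probability $1-o(1)$ as $n\to\infty$. Assign the words to two coins according to whether $S_v>0$. Both groups are nonempty with probability $1-o(1)$. Give the coins biases $(1\pm\xi)/2$, where $\xi=1/(32\sqrt\kappa)$. The gain over the fair coin is at least
$$\xi\sum_v|S_v|-\xi^2\sum_vN_v\ge J/256 .$$
The gain from fitting a single coin has mean at most 1. So if $\Delta\le J/300$, the true architecture is beaten with conditional probability $1-o(1)$.

Under $M_B$, the gain of the true architecture over the one-coin architecture is nonnegative and has mean at most $2+32\gamma\kappa$. This is at most $J/10^4$ when $c$ is small. So if $\Delta>J/300$, the true architecture is beaten with conditional probability at least $0.97$. $\square$

### 5.3 Automata and Markov Chains

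PAC algorithms for probabilistic deterministic automata (Clark and Thollard, 2004; Gavaldà et al., 2006; Balle, Castro and Gavaldà, 2013) use independent strings from a fixed start state. Their bounds depend on the largest difference between two states in the probability of a single word. That difference is exponentially small for the parity process, while $\gamma$ is not.

Sharp single-trajectory bounds are known when the state is observed. Wolfer and Kontorovich (2019) treat Markov chains, and Skórski (2026) treats binary sources of known finite memory. Proposition 3 is an estimate of that kind, and we claim no novelty for it. Theorem 1 shows that a bound of similar form survives when the states are hidden and the architecture is unknown.

## 6 Conclusion

### 6.1 Future Directions

For constant $\delta$ and $H$ much larger than $1/(p\gamma)$, our bounds differ by up to a factor $\log n$. We have not tried to optimize the constants, and the lower bound uses five symbols rather than two. The main open question is computational: for which machines can the optimal sample size be attained in polynomial time?

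### 6.2 Summary

The architecture of every finite $\epsilon$-machine can be recovered from $O((1/(p\gamma)+H)\log(nk/\delta))$ symbols of one trajectory, with no prior knowledge of the machine. In the range of Theorem 2 this is optimal up to a constant factor, when $\delta\le1/n$ or $H\le1/(p\gamma)$. Penalizing the likelihood by the numbers of states and edges cannot achieve it.

## Appendix A. Hellinger Distance

Inequality (4) is a variant of bounds of Baraud and Birgé (2018). Inequality (5) is a truncated form of the chain rule of Jayram (2009) and Foster et al. (2024, Lemma D.2). We prove both in the form used above.

*Proof of (4).* Work with Euclidean norms of vectors indexed by $\mathcal A$. Put
$$y=\sqrt P,\qquad z=\frac{\sqrt u+\sqrt v}2,\qquad A=\|y-\sqrt u\|,\qquad B=\|y-\sqrt v\|.$$
Then $2\psi z=\sqrt v-\sqrt u$, $\sum\psi z^2=0$, $|\psi|\le1$ and $\|y-z\|\le(A+B)/2$. Expanding $y^2$ about $z$,
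$$\mathbf E_P\psi=\sum(\sqrt v-\sqrt u)(y-z)+\sum\psi\,(y-z)^2\le\frac{A^2-B^2}2+\frac{(A+B)^2}4\le\frac54A^2-\frac18B^2 .$$
Also $\|\psi y\|\le\|\psi z\|+\|y-z\|\le A+B$, so $\mathbf E_P\psi^2\le2A^2+2B^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf E_Pe^{\psi/32}\le1+\frac1{32}\Big(\frac{21}{16}A^2-\frac1{16}B^2\Big).$$
Substitute $A^2=2h^2(P,u)$ and $B^2=2h^2(P,v)$. $\square$

*Proof of (5).* All expectations are under $P$. Write $h=h(P,Q)$ and $Y=\min(1,\sum_{t<L}h_t^2)$. Let $Z_t$ be the square root of the likelihood ratio of $Q$ to $P$ on the first $t$ symbols. Both $Z_t$ and $Z_t^2$ are supermartingales. Given the first $t$ symbols, $Z_{t+1}$ has mean $Z_t(1-h_t^2)$, and $\mathbf EZ_L=1-h^2$.

Let $T$ be the first $t<L$ with $\sum_{j\le t}h_j^2>1/2$, or $L$ if there is none. This is a stopping time. The variable
$$U=Z_T\Big/\prod_{t<T}(1-h_t^2)$$
is a stopped martingale, so $\mathbf EU=1$. The product is at least $1/2$, so $U\le2Z_T$.

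If $T=L$, then $Z_L\ge U(1-Y)$. If $T<L$, then $Y>1/2$. In both cases $Z_L\ge U(1-2Y)$, and therefore
$$h^2\le2\,\mathbf E[UY]\le4\,\mathbf E[Z_TY].$$
Optional stopping gives $\mathbf E(Z_T-1)^2\le2-2\,\mathbf EZ_L=2h^2$. Since $Z_T\le5+(Z_T-1)^2/16$ and $Y\le1$, we obtain $h^2\le20\,\mathbf EY+h^2/2$. $\square$
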